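# DIMENSION-FREE CONVERGENCE RATES OF VARIABLE METRIC METHODS FOR CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Han's variable metric method for minimizing the maximum of finitely many convex functions with bounded Hessians. Only bounds on the eigenvalues of the matrices are assumed, and the level sets may be unbounded. If a solution exists and the eigenvalues lie in $[\eta,\rho]$ with $0<\eta<\rho$, the error after $N$ iterations is $O(N^{-1/\nu})$. Here $\nu=1+(\sqrt\rho-\sqrt\eta)^2/(2\omega\sqrt{\eta\rho})$, $\omega$ is the parameter of the stepsize test, and the constant is independent of the dimension. When the bound on the Hessians is at least $2\sqrt{\eta\rho}$, this order is attained for each $N$ by a smooth function of $O(\log^2N)$ variables. We also allow the eigenvalues to lie in expanding intervals $[\eta_k,\rho_k]$. The worst-case error over all dimensions then tends to zero if and only if $\sum_k k^{-1}\sqrt{\eta_k/\rho_k}$ diverges.

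## 1. Introduction

This paper deals with the minimization of the function

$$\gamma(x)=\max_{i=1,\ldots,m} f_i(x),\qquad x\in R^n, \tag{1.1}$$

in which the $f_i$ are twice continuously differentiable and satisfy $\|f_i''(x)\|\le M$ for all $x$.

Han [6] proposed a variable metric method for this problem. It obtains a direction $p^k$ from a quadratic program with a matrix $B_k$, and then makes an inexact line search with a parameter $\omega$. He proved that $\liminf\|p^k\|=0$ if $\gamma$ is bounded below and the matrices are uniformly positive definite [6, Theorem 3.8]. If the matrices are also bounded, and the iterates enter a bounded level set on which $\gamma$ is convex, then the function values converge to the least value [6, Theorem 3.10].

We strengthen both results for convex problems. Let the $f_i$ be convex, let $x^*$ be a solution, and let the eigenvalues of the matrices lie in $[\eta,\rho]$ with $0<\eta<\rho$. With no assumption on the level sets we prove that

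$$\gamma(x^N)-\gamma(x^*)\le C\,E\,N^{-1/\nu},\qquad \min_{k<N}\|p^k\|^2\le C\,E\,N^{-1-1/\nu}, \tag{1.2}$$

where $E=\gamma(x^0)-\gamma(x^*)+\|x^0-x^*\|^2$, the constant $C$ depends only on $M,\omega,\eta,\rho$, and

$$\nu=1+\frac{(\sqrt\rho-\sqrt\eta)^2}{2\omega\sqrt{\eta\rho}}. \tag{1.3}$$

If $M\ge2\sqrt{\eta\rho}$, neither order can be improved by a bound independent of the dimension, even for $m=1$.

We also remove the uniform bounds on the matrices and find exactly how fast they may deteriorate if the worst-case error is to tend to zero. The ratio of the upper bound to the lower bound may grow like $(\ln k)^2$, but not like any higher power of $\ln k$. The same criterion holds when only $\gamma$ is convex, provided the lower bound is fixed. Our lower bounds use a different problem for each $N$, of dimension $O(\log^2N)$.

Vectors, including gradients, are columns. We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm that it induces.

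## 2. The Method

Given a point $x^k$ and a symmetric positive definite matrix $B_k$, the method of [6] computes the unique solution $(p^k,\delta_k)$ of

$$\min_{(p,\delta)\in R^{n+1}}\ \tfrac12p^TB_kp+\delta\qquad\text{s.t.}\quad f_i(x^k)+f_i'(x^k)^Tp\le\delta,\quad i=1,\ldots,m. \tag{2.1}$$

Put $b_k=(p^k)^TB_kp^k$ and fix $\omega\in(0,\frac12)$. The next point is $x^{k+1}=x^k+\alpha_kp^k$, where $\alpha_k$ is the first of the trial values $\beta_0=1,\beta_1,\ldots$ for which

$$\gamma(x^k+\beta p^k)\le\gamma(x^k)-\omega\beta b_k. \tag{2.2}$$

Han generates the trial values by safeguarded quadratic interpolation. We need only the following property of his rule:

$$0.1\,\beta_j\le\beta_{j+1}\le\beta_j/(2-2\omega). \tag{2.3}$$

If $p^k=0$, then $\alpha_k=1$ and $x^{k+1}=x^k$. We may therefore regard the sequence $\{x^k\}$ as infinite.

Our assumption on the matrices is

$$\eta_k\,x^Tx\le x^TB_kx\le\rho_k\,x^Tx\qquad\text{for all }x\in R^n, \tag{2.4}$$

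where $\{\eta_k\}$ is positive and nonincreasing, $\{\rho_k\}$ is nondecreasing, and $\eta_0<\rho_0$. Every sequence of positive definite matrices has bounds of this kind. The condition used in [6, Theorem 3.10] is the case of *constant bounds*, $\eta_k=\eta$ and $\rho_k=\rho$.

The speed of the method will be described by the numbers

$$\sigma_k=\frac{\eta_k+\rho_k}{2\sqrt{\eta_k\rho_k}},\qquad \omega_k=\max\Big\{\omega,\,1-\frac M{2\eta_k}\Big\},\qquad \nu_k=1+\frac{\sigma_k-1}{\omega_k}, \tag{2.5}$$

$$\Lambda_N=\sum_{k=0}^{N-1}\frac1{(k+1)\nu_k}. \tag{2.6}$$

The sequences $\{\sigma_k\}$ and $\{\nu_k\}$ are nondecreasing. We have $1<\sigma_k\le\nu_k\le\sigma_k/\omega$ and $\frac12\sqrt{\rho_k/\eta_k}\le\sigma_k\le\sqrt{\rho_k/\eta_k}$. Hence $\Lambda_N\to\infty$ if and only if

$$\sum_{k=1}^\infty\frac1k\sqrt{\frac{\eta_k}{\rho_k}}=\infty. \tag{2.7}$$

We now compare this setting with earlier work. Rates for variable metric methods on convex problems have been obtained mainly for the sum of a smooth function and a convex function, a class that contains the case $m=1$ of (1.1). The closest results are of two kinds.

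The first kind restricts how the matrices change, for instance by requiring $B_{k+1}\preceq(1+t_k)B_k$ with $\sum t_k<\infty$. The distance to a solution is then almost monotone. This is the approach of Combettes and Vũ [2], and it gives the rate $O(1/N)$ in Bonettini, Loris, Porta and Prato [1] and $o(1/N)$ in Salzo [10].

The second kind allows arbitrary matrices with constant bounds, but assumes that the whole initial level set lies within a distance $R$ of the solution set. Scheinberg and Tang [11] and Lee and Wright [7] obtain bounds of order $R^2/N$ in this way.

We make neither assumption. Convergence of the function values without bounded iterates was studied for smooth functions by Todd [12] and by Wei, Qi and Jiang [14], but we know of no earlier determination of the worst-case rate.

Growing matrices were admitted in trust region methods by Powell [9] and by Toint [13], whose condition is also the divergence of a series. Their conclusions concern stationarity, which on an unbounded level set does not control the function value. Analyses of a particular update, such as the recent one of BFGS on smooth convex functions [4], use information about the matrices that (2.4) does not contain.

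## 3. Convergence

From now on $C$ and $c$ denote positive constants that depend only on $M,\omega,\eta_0,\rho_0$. Their values may change from one formula to the next.

The solution of (2.1) is characterized by the existence of a vector $v^k\ge0$ with $\sum_iv_i^k=1$ such that

$$B_kp^k+\sum_{i=1}^mv_i^kf_i'(x^k)=0,\qquad f_i(x^k)+f_i'(x^k)^Tp^k\le\delta_k\quad(i=1,\ldots,m), \tag{3.1}$$

with equality in the $i$-th constraint whenever $v_i^k>0$. We write

$$g^k=\sum_iv_i^kf_i'(x^k),\qquad e_k=\gamma(x^k)-\sum_iv_i^kf_i(x^k),\qquad d_k=\gamma(x^k)-\gamma(x^{k+1}).$$

Then $e_k\ge0$, $\ b_k=-(g^k)^Tp^k$, $\ \|p^k\|^2\le b_k/\eta_k$ and $\|g^k\|^2\le\rho_kb_k$.

Our first lemma is the descent estimate of [6, Lemmas 3.2 and 3.3] with the term $e_k$ retained.

**Lemma 3.1:** The stepsize procedure terminates, and

$$d_k\ge\omega_k\alpha_kb_k, \tag{3.2}$$

$$e_k+b_k\le\Big(1+\frac{10M}{\eta_k}\Big)\Big(1+\frac M{2\omega\eta_k}\Big)d_k. \tag{3.3}$$

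**Proof:** Averaging the constraints in (3.1) with the weights $v_i^k$ gives $\delta_k=\gamma(x^k)-e_k-b_k$. For $0<\beta\le1$, Taylor's theorem and (3.1) give

$$f_i(x^k+\beta p^k)\le(1-\beta)f_i(x^k)+\beta\delta_k+\tfrac12M\beta^2\|p^k\|^2.$$

Therefore

$$\gamma(x^k+\beta p^k)\le\gamma(x^k)-\beta(e_k+b_k)+\frac{M\beta^2}{2\eta_k}b_k. \tag{3.4}$$

Thus every trial value with $M\beta\le\eta_k$ is accepted. By (2.3) the procedure terminates, and $1/\alpha_k\le1+10M/\eta_k$.

Inequality (3.2) follows from (2.2) and (3.4) with $\beta=\alpha_k\le1$. The same two inequalities give

$$\alpha_k(e_k+b_k)\le d_k+\frac M{2\eta_k}\alpha_kb_k\le\Big(1+\frac M{2\omega\eta_k}\Big)d_k,$$

and (3.3) follows. ■

Since $\rho_k/\eta_k\le4\sigma_k^2$, the monotonicity of the bounds and (3.3) imply

$$\rho_k\le C\sigma_k^2,\qquad 1/\eta_k\le C\sigma_k^2,\qquad e_k+b_k\le C\sigma_k^4d_k. \tag{3.5}$$

The next lemma describes all the directions that a matrix with given eigenvalue bounds can produce. Its "only if" part is the Diaz–Metcalf form of the Kantorovich inequality [3].

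**Lemma 3.2:** Let $0<\eta<\rho$, $\ \mu=\sqrt{\eta\rho}$ and $\sigma=(\eta+\rho)/(2\mu)$. Given vectors $p$ and $g$, there is a symmetric matrix $B$ with eigenvalues in $[\eta,\rho]$ and $Bp=-g$ if and only if

$$\|g+\mu p\|^2\le-2\mu(\sigma-1)\,g^Tp. \tag{3.6}$$

**Proof:** The admissible matrices are $B=\frac12((\eta+\rho)I+(\rho-\eta)Q)$ with $Q$ symmetric and $\|Q\|\le1$. The equation $Bp=-g$ means that $Qp=q$, where

$$q=-\frac{2g+(\eta+\rho)p}{\rho-\eta}.$$

If such a $Q$ exists, then $\|q\|\le\|p\|$. Conversely, if $\|q\|\le\|p\|$, we can take for $Q$ a multiple of a reflection or of the identity. On expansion, both $\|q\|^2\le\|p\|^2$ and (3.6) become $\|g\|^2+\eta\rho\|p\|^2+(\eta+\rho)g^Tp\le0$. ■

Fix a point $z$ with $\gamma(z)\le\gamma(x^0)$, and put

$$\Delta_k=\gamma(x^k)-\gamma(z),\qquad r_k=\|x^k-z\|,\qquad E(z)=\Delta_0+r_0^2.$$

The iterates may move away from $z$, even if $z$ is a solution. We show that a relative increase of $r_k$ must be accompanied by a relative decrease of $\Delta_k$.

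**Lemma 3.3:** If the $f_i$ are convex and $\Delta_k>0$, then

$$r_{k+1}^2\le\Big(1+(\nu_k-1)\frac{d_k}{\Delta_k}\Big)r_k^2+A\nu_k^6d_k, \tag{3.7}$$

$$\Delta_k^2\le A\nu_k^6\,d_k\,(r_k^2+\Delta_k), \tag{3.8}$$

where $A\ge1$ depends only on $M,\omega,\eta_0,\rho_0$.

**Proof:** We drop the index $k$ and put $w=x^k-z$, $\ \xi=p^Tw$ and $\mu=\sqrt{\eta\rho}$. Convexity gives $\gamma(z)\ge\sum_iv_if_i(z)\ge\gamma(x^k)-e-g^Tw$, that is,

$$\Delta\le e+g^Tw. \tag{3.9}$$

Since $4\mu(g^Tw)\xi\le((g+\mu p)^Tw)^2$, Lemma 3.2 yields

$$2(g^Tw)\,\xi\le(\sigma-1)\,b\,r^2. \tag{3.10}$$

Let $H=2/(\eta(\sigma-1))$. We claim that

$$2\xi\le(\sigma-1)\frac{br^2}\Delta+2He. \tag{3.11}$$

This is clear if $\xi\le0$. If $0<\xi\le H\Delta$, we multiply (3.9) by $2\xi/\Delta$ and use (3.10). If $\xi>H\Delta$, then

$$2\xi\le\frac{2\xi^2}{H\Delta}\le\frac{2br^2}{\eta H\Delta}=(\sigma-1)\frac{br^2}\Delta.$$

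So (3.11) holds in all cases.

Now $r_{k+1}^2=r^2+2\alpha\xi+\alpha^2\|p\|^2$. By (3.11), (3.2) and $\alpha\le1$,

$$r_{k+1}^2\le r^2+(\nu_k-1)\frac d\Delta r^2+\Big(2H+\frac1\eta\Big)(e+b).$$

By (3.5) and $\sigma\ge\sigma_0>1$, the last term is at most $C\sigma^6d$. This proves (3.7).

By (3.9), either $\Delta\le2e$ or $\Delta\le2\|g\|r$. Hence $\Delta^2\le2e\Delta+4\rho br^2$, and (3.8) follows from (3.5). ■

These two inequalities alone determine a rate.

**Lemma 3.4:** Let $\Delta_0\ge\cdots\ge\Delta_N>0$, $\ r_0,\ldots,r_N\ge0$, $\ 1\le\nu_0\le\cdots\le\nu_{N-1}$ and $A\ge1$ be any numbers that satisfy (3.7) and (3.8) for $k<N$, with $d_k=\Delta_k-\Delta_{k+1}$. Then

$$\Delta_N\le A^2(\Delta_0+r_0^2)\exp\Big(13-\sum_{k=0}^{N-1}\frac1{(k+1)\nu_k}\Big).$$

**Proof:** Put

$$t_k=\ln\frac{\Delta_k}{\Delta_{k+1}},\qquad u_k=\frac{r_k^2}{\Delta_k},\qquad S_k=\sum_{l<k}\nu_lt_l.$$

Then $d_k/\Delta_k\le t_k$ and $d_k/\Delta_{k+1}=\exp(t_k)-1$.

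Fix $j<N$ and let $A_j=A\nu_j^6$. Dividing (3.7) by $\Delta_{k+1}$, we find for $k\le j$ that

$$u_{k+1}+A_j\le\exp(\nu_kt_k)\,u_k+A_j\exp(t_k)\le\exp(\nu_kt_k)(u_k+A_j).$$

Hence $u_k+1\le A_j(u_0+1)\exp(S_k)$ for $k\le j$. Dividing (3.8) by $\Delta_k^2$, we get

$$1\le A_jt_k(u_k+1)\le A_j^2(u_0+1)\big(\exp(S_{k+1})-\exp(S_k)\big).$$

Summation over $k\le j$ gives $j+1\le A_j^2(u_0+1)\exp(S_{j+1})$. Since $\sum_{k\le j}1/(k+1)\le1+\ln(j+1)$, it follows, with $\nu_{-1}=1$, that

$$\sum_{k=0}^j\Big(\frac1{k+1}-\nu_kt_k-12\ln\frac{\nu_k}{\nu_{k-1}}\Big)\le1+\ln\big(A^2(u_0+1)\big).$$

This holds for every $j<N$, and the right side is positive and independent of $j$. The weights $1/\nu_k$ are positive, nonincreasing and at most one. By Abel summation, the same bound holds when the $k$-th term is multiplied by $1/\nu_k$. Moreover,

$$\sum_{k<N}\frac1{\nu_k}\ln\frac{\nu_k}{\nu_{k-1}}\le\sum_{k<N}\Big(\frac1{\nu_{k-1}}-\frac1{\nu_k}\Big)\le1.$$

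Therefore

$$\sum_{k<N}\frac1{(k+1)\nu_k}-\ln\frac{\Delta_0}{\Delta_N}\le13+\ln\big(A^2(u_0+1)\big),$$

which is the assertion. ■

We can now state the main result.

**Theorem 3.5:** Let the $f_i$ be convex and let the matrices satisfy (2.4). Then for every $z$ with $\gamma(z)\le\gamma(x^0)$ and every $N\ge0$,

$$\gamma(x^N)-\gamma(z)\le C\,E(z)\exp(-\Lambda_N).$$

**Proof:** There is nothing to prove if $\Delta_N\le0$. Otherwise $\Delta_0\ge\cdots\ge\Delta_N>0$, and Lemmas 3.3 and 3.4 apply. ■

For constant bounds we also obtain a rate for the directions and for the complementarity residual $e_k$.

**Corollary 3.6:** Let the $f_i$ be convex, let $x^*$ minimize $\gamma$, and let the bounds in (2.4) be constant. Then for $N\ge1$,

$$\gamma(x^N)-\gamma(x^*)\le C\,E(x^*)\,N^{-1/\nu_0},\qquad \min_{k<N}\big(\|p^k\|^2+e_k\big)\le C\,E(x^*)\,N^{-1-1/\nu_0}.$$

In particular, (1.2) holds.

**Proof:** Take $z=x^*$. The first bound follows from $\Lambda_N\ge\ln(N+1)/\nu_0$. For the second, let $j=\lfloor N/2\rfloor$. By (3.3) and Theorem 3.5,

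$$\sum_{k=j}^{N-1}\big(\|p^k\|^2+e_k\big)\le C\Delta_j\le C\,E(x^*)(j+1)^{-1/\nu_0}.$$

Both $N-j$ and $j+1$ are at least $N/2$, which gives the bound. Finally, $\nu_0$ is at most the number (1.3), because $\omega_0\ge\omega$. ■

In [6, Theorem 3.10] only $\gamma$ is assumed convex. A bound of the same form holds in that case, at the cost of a constant factor in the exponent.

**Theorem 3.7:** Let the set $\Omega=\{x:\gamma(x)\le\gamma(x^0)\}$ be convex and let $\gamma$ be convex on it. Let the matrices satisfy (2.4) with $\eta_k=\eta_0$ for all $k$. Then for every $z\in\Omega$ and every $N\ge0$,

$$\gamma(x^N)-\gamma(z)\le C\,E(z)\exp(-c\Lambda_N).$$

**Proof:** We may assume that $\Delta_N>0$. Let $k<N$, drop the index $k$, and put $w=x^k-z$. For $0<t\le1$ we have

$$\gamma(x^k)-t\Delta\ge\gamma(x^k-tw)\ge\sum_iv_if_i(x^k-tw)\ge\gamma(x^k)-e-t\,g^Tw-\tfrac12Mt^2r^2.$$

The choice $t=\Delta/(\Delta+Mr^2)$ gives

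$$\frac\Delta2\le\frac{e(\Delta+Mr^2)}\Delta+\|g\|r.$$

One of the two terms on the right is at least $\Delta/4$. Since $\eta_k$ is constant, (3.3) gives $e+b\le Cd$. Together with (3.5), this yields

$$\Delta^2\le4e(\Delta+Mr^2)+16\rho br^2\le C\sigma^2d\,(r^2+\Delta). \tag{3.12}$$

It follows from (3.12) that $r\sqrt d\le C\sigma d\,(r^2+\Delta)/\Delta$. Also $\|x^{k+1}-x^k\|^2\le d/(\omega\eta_0)$ by (3.2). The triangle inequality now gives

$$r_{k+1}^2\le\Big(1+C\sigma\frac d\Delta\Big)r^2+C\sigma d. \tag{3.13}$$

Let $A\ge1$ exceed the constants in (3.12) and (3.13). Then (3.7) and (3.8) hold with $(1+A)\nu_k$ in place of $\nu_k$. Lemma 3.4 gives the result with $c=1/(1+A)$. ■

**Corollary 3.8:** Let the assumptions of Theorem 3.5 or of Theorem 3.7 hold, together with (2.7). Then $\gamma(x^k)\to\inf\gamma$, whether or not the infimum is finite or attained. Every accumulation point of $\{x^k\}$ minimizes $\gamma$.

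**Proof:** The values $\gamma(x^k)$ are nonincreasing. Since $\Lambda_N\to\infty$, their limit is at most $\gamma(z)$ for every $z$ with $\gamma(z)\le\gamma(x^0)$. The last statement follows by continuity. ■

This corollary contains [6, Theorem 3.10]. The proof of Theorem 3.7 uses the bound $M$ only on $\Omega$ and on the segments from $x^k$ to $x^k+p^k$. If $\Omega$ is bounded, these segments lie in a compact set because $\|p^k\|\le\|g^k\|/\eta_0$, so a suitable $M$ exists automatically.

## 4. Sharpness

We construct a polygonal path that moves away from the solution as fast as (3.7) permits. The path consists of stages, and within each stage the gradient and the step are constant.

Fix integers $N\ge1$ and $J\ge2$, and put

$$\varepsilon_k=\max\Big\{\frac1{k+J},\ \frac1{J\ln(N+2)}\Big\}.$$

This sequence is nonincreasing, and $\varepsilon_0=1/J$. Stage $i$ begins at iteration $k_i$ and has $L_i\ge1$ iterations, where

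$$k_0=0,\qquad L_i=\lfloor\varepsilon_{k_i}(k_i+J)\rfloor,\qquad k_{i+1}=k_i+L_i.$$

Let $K$ be the first index with $k_K\ge N$.

Let $\{\hat\nu_k\}$ be any nondecreasing sequence of numbers greater than one. Let $\{\mu_k\}$ be any positive sequence for which $\mu_k(\hat\nu_k-1)$ is nondecreasing. Write

$$\bar\nu_i=\hat\nu_{k_i},\qquad\bar\mu_i=\mu_{k_i},\qquad q_i=\frac2{\bar\mu_i(\bar\nu_i-1)}.$$

Starting from $F_0=1$ and $R_0=Jq_0$, define for $i<K$

$$\begin{aligned}
\theta_i&=q_iL_iF_i/R_i, & h_i&=\tfrac12(\bar\nu_i-1)\theta_i,\\
F_{i+1}&=(1-\theta_i)F_i,\qquad & R_{i+1}&=(1+2h_i+\bar\nu_i\theta_ih_i)R_i.
\end{aligned} \tag{4.1}$$

The numbers $F_i$ and $R_i$ will be the function value and the squared distance to a solution at the start of stage $i$.

**Lemma 4.1:** We have $K\le3J\ln^2(N+2)$, $\ 0<\theta_i\le\varepsilon_{k_i}$ for $i<K$, and

$$F_K\ge\exp\Big(-7-\sum_{k=0}^{N-1}\frac1{(k+1)\hat\nu_k}\Big).$$

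**Proof:** All sums and products over $i$ run over $i<K$. Put $\tau_i=L_i/(k_i+J)$, so that $\frac12\varepsilon_{k_i}\le\tau_i\le\varepsilon_{k_i}\le\frac12$. We have

$$\prod_i(1+\tau_i)=\frac{k_K+J}J\le\frac{3(N-1+J)}{2J}\le N+2.$$

Since $\ln(1+\tau_i)\ge\frac23\tau_i$, it follows that $\sum_i\tau_i\le\frac32\ln(N+2)$. As $\tau_i\ge1/(2J\ln(N+2))$, this gives the bound on $K$. Separating the two cases in the definition of $\varepsilon_{k_i}$, we also get

$$\sum_i\tau_i^2\le\sum_{j\ge2}\frac1{j^2}+\frac3{2J}\le2. \tag{4.2}$$

Let $W_0=J$ and $W_{i+1}=W_i+\bar\nu_iL_i$, so that $W_i\ge k_i+J$. We show by induction that $F_i>0$ and $R_i/F_i\ge q_iW_i$. This holds for $i=0$. If it holds for $i$, then $0<\theta_i\le L_i/W_i\le\tau_i$. Hence $F_{i+1}>0$, and

$$\frac{R_{i+1}}{F_{i+1}}\ge(1+\bar\nu_i\theta_i)\frac{R_i}{F_i}=\frac{R_i}{F_i}+q_i\bar\nu_iL_i\ge q_iW_{i+1}\ge q_{i+1}W_{i+1}.$$

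This completes the induction and proves the bound on $\theta_i$.

Put $\psi_i=(k_i+J)/W_i$. Then $\theta_i\le\tau_i\psi_i$, $\ \psi_0=1$, and

$$\frac1{\psi_{i+1}}=\frac{1/\psi_i+\tau_i\bar\nu_i}{1+\tau_i}.$$

By induction $1/\psi_i\le\bar\nu_i$, and $\{\psi_i\}$ is nonincreasing. The convexity of $t\mapsto1/t$ gives $(1+\tau_i)\psi_{i+1}\le\psi_i+\tau_i/\bar\nu_i$. Therefore

$$\sum_i\theta_i\le\sum_i\Big((1+\tau_i)(\psi_i-\psi_{i+1})+\frac{\tau_i}{\bar\nu_i}\Big)\le\frac32+\sum_i\frac{\tau_i}{\bar\nu_i}.$$

For $i\le K-2$ we have $k_{i+1}<N$ and

$$\sum_{k=k_i}^{k_{i+1}-1}\frac1{(k+1)\hat\nu_k}\ge\frac{\tau_i}{(1+\tau_i)\bar\nu_{i+1}}\ge\frac{\tau_i}{\bar\nu_i}-\frac12\Big(\frac1{\bar\nu_i}-\frac1{\bar\nu_{i+1}}\Big)-\tau_i^2.$$

For the last stage, $\tau_{K-1}/\bar\nu_{K-1}\le\frac12$. With (4.2) we conclude that

$$\sum_i\theta_i\le\frac92+\sum_{k<N}\frac1{(k+1)\hat\nu_k}.$$

Finally $-\ln(1-\theta_i)\le\theta_i+\tau_i^2$, and another use of (4.2) gives the bound on $F_K$. ■

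We next realize these numbers by vectors. For $i\le K$ put

$$G_i=\frac{2F_i^2}{(1-1/\bar\nu_i)R_i}. \tag{4.3}$$

By (4.1), this sequence is decreasing.

**Lemma 4.2:** There are vectors $a^0,\ldots,a^K$ and $y^0,\ldots,y^K$ in $R^{K+2}$ with the following properties, where $P(y)=\max_j|(a^j)^Ty|$ and $s^i=(y^{i+1}-y^i)/L_i$.

(a) For $i,j\le K$, we have $(a^i)^Ta^j=G_{\max\{i,j\}}$, $\ \|y^i\|^2=R_i$ and $P(y^i)=(a^i)^Ty^i=F_i$.

(b) For $i<K$, we have $P(y)=(a^i)^Ty$ on the segment from $y^i$ to $y^{i+1}$.

(c) For $i<K$,

$$a^i+\bar\mu_is^i=\frac{2F_i}{R_i}y^i,\qquad\|a^i+\bar\mu_is^i\|^2=2\Big(1-\frac1{\bar\nu_i}\Big)G_i,\qquad-\bar\mu_i(a^i)^Ts^i=\frac{G_i}{\bar\nu_i}.$$

**Proof:** Let $u^0,\ldots,u^{K+1}$ be an orthonormal basis and set $G_{K+1}=0$. Define

$$a^i=\sum_{l=i}^K\sqrt{G_l-G_{l+1}}\;u^l,\qquad y^K=\frac{F_K}{G_K}a^K+\sqrt{R_K-\frac{F_K^2}{G_K}}\;u^{K+1}.$$

The last square root is real by (4.3). For $i=K-1,\ldots,0$ define

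$$y^i=\frac{y^{i+1}+(L_i/\bar\mu_i)\,a^i}{1+2h_i}. \tag{4.4}$$

The formula for $(a^i)^Ta^j$ is immediate. Each $y^i$ is a nonnegative combination of $a^i,\ldots,a^K$ and $u^{K+1}$. Hence $(a^j)^Ty^i$ is nonnegative, is nonincreasing in $j$, and has the same value for all $j\le i$. Thus $P(y^i)=(a^j)^Ty^i$ for every $j\le i$. In particular, the convex function $P$ agrees with its minorant $(a^i)^Ty$ at $y^i$ and at $y^{i+1}$. This proves (b).

The identities $(a^i)^Ty^i=F_i$ and $\|y^i\|^2=R_i$ hold for $i=K$. Suppose that they hold for $i+1$, so that also $(a^i)^Ty^{i+1}=F_{i+1}$. By (4.1) and (4.3),

$$L_i/\bar\mu_i=h_iR_i/F_i,\qquad(L_i/\bar\mu_i)G_i=\bar\nu_i\theta_iF_i.$$

Hence (4.4) gives

$$(1+2h_i)(a^i)^Ty^i=(1-\theta_i+\bar\nu_i\theta_i)F_i=(1+2h_i)F_i$$

and

$$(1+2h_i)^2\|y^i\|^2=R_{i+1}+2h_i(1-\theta_i)R_i+\bar\nu_i\theta_ih_iR_i=(1+2h_i)^2R_i.$$

This proves (a).

The first identity in (c) is a rearrangement of (4.4). The other two follow from it by (a) and (4.3). ■

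We first apply the construction to affine functions. In this case $M=0$ and $\nu_k=\sigma_k$, and Theorem 3.5 is sharp for every choice of the bounds.

**Theorem 4.3:** Let $\{\eta_k\}$ and $\{\rho_k\}$ be as in (2.4), and let $N\ge1$. There is a problem (1.1) with affine $f_i$, with $n\le6\ln^2(N+2)+2$ and with solution $x^*=0$, and there are a point $x^0\ne0$ and matrices satisfying (2.4), such that

$$\gamma(x^N)-\gamma(x^*)\ge c\,E(x^*)\exp\Big(-\sum_{k=0}^{N-1}\frac1{(k+1)\sigma_k}\Big).$$

**Proof:** Take $J=2$, $\ \hat\nu_k=\sigma_k$ and $\mu_k=\sqrt{\eta_k\rho_k}$. This is permitted because $\mu_k(\sigma_k-1)=\frac12(\sqrt{\rho_k}-\sqrt{\eta_k})^2$ is nondecreasing. Let $\gamma=P$, which is the maximum of the functions $\pm(a^j)^Ty$, and let $x^0=y^0$.

By Lemma 4.2(c), the pair $g=a^i$, $p=s^i$ satisfies (3.6) with equality for the interval $[\eta_{k_i},\rho_{k_i}]$. For $k_i\le k<k_{i+1}$ we can therefore choose $B_k$ satisfying (2.4) with $B_ks^i=-a^i$.

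Suppose that $x^k=y^i+(k-k_i)s^i$ for such a $k$. By Lemma 4.2(b), conditions (3.1) hold with $p^k=s^i$, with $\delta_k=P(x^k+s^i)$, and with the multiplier concentrated on the function $(a^i)^Ty$. The unit step decreases $\gamma$ by $b_k$ and is accepted. By induction the method follows the path, and $\gamma(x^N)\ge F_K$.

Since $E(0)=1+R_0=1+8/(\sqrt{\rho_0}-\sqrt{\eta_0})^2$, Lemma 4.1 completes the proof. ■

To attain the exponent (1.3) we add one oscillating variable. It contributes to $b_k$ but hardly changes the function value, so that (2.2) is only just satisfied. We also smooth $P$ by infimal convolution, a familiar device in lower complexity bounds [5].

**Theorem 4.4:** Let $0<\eta<\rho$, let $\nu$ be given by (1.3), and let $N\ge1$. There is a convex $C^\infty$ function $\gamma=f_1$ on $R^n$, with $n\le C\ln^2(N+2)$, with $\|f_1''\|\le2\sqrt{\eta\rho}$ and with minimizer $x^*=0$, and there are a point $x^0\ne0$ and matrices with eigenvalues in $[\eta,\rho]$, such that

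$$\gamma(x^N)-\gamma(x^*)\ge c\,E(x^*)\,N^{-1/\nu},\qquad\min_{k<N}\|p^k\|^2\ge c\,E(x^*)\,N^{-1-1/\nu}.$$

The constants depend only on $\eta,\rho,\omega$.

**Proof:** Let $\mu$ and $\sigma$ be as in Lemma 3.2, and define $\zeta>0$ by $\zeta^2=(1/\omega-1)/\nu$. Then

$$\frac1\nu+\zeta^2=\frac1{\omega\nu},\qquad\frac{\sigma-1}{\omega\nu}=1-\frac1\nu. \tag{4.5}$$

Put $T=(\nu+2)/\omega$, and let $J\ge2$ be the least integer with $T/J\le\frac12(1-1/\nu)$. We use the construction with

$$\mu_k=\mu,\qquad1/\hat\nu_k=1/\nu+T\varepsilon_k.$$

The sequence $\{\hat\nu_k\}$ is nondecreasing, $1<\hat\nu_k<\nu$, and $1-1/\hat\nu_k\ge T\varepsilon_0$. Since $\sum_{k<N}\varepsilon_k/(k+1)\le2$, Lemma 4.1 gives $F_K\ge cN^{-1/\nu}$.

The ratio $R_{i+1}/R_i$ in (4.1) is the sum of the first three terms of the binomial series for $(1-\theta_i)^{1-\bar\nu_i}$, whose terms are all positive. Hence

$$R_{i+1}/R_i\le(1-\theta_i)^{1-\nu}. \tag{4.6}$$

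It follows that $R_K\le R_0F_K^{1-\nu}$. The numbers $R_0$ and $G_0$ do not depend on $N$, so we have

$$F_K\ge cN^{-1/\nu},\qquad G_K\ge F_K^2/R_K\ge cN^{-1-1/\nu}. \tag{4.7}$$

We also need to know that $G_i$ changes slowly. Write $\varepsilon=\varepsilon_{k_i}$ and $\varepsilon'=\varepsilon_{k_{i+1}}$. Since $k_{i+1}+J\le(1+\varepsilon)(k_i+J)$,

$$\frac{1-1/\bar\nu_i}{1-1/\bar\nu_{i+1}}=1-\frac{T(\varepsilon-\varepsilon')}{1-1/\bar\nu_{i+1}}\ge\frac{\varepsilon'}\varepsilon\ge1-\varepsilon.$$

Together with (4.3), (4.6) and $\theta_i\le\varepsilon$, this gives

$$G_{i+1}/G_i\ge(1-\varepsilon)^{\nu+2}\ge1-\omega T\varepsilon. \tag{4.8}$$

Now define, for $(y,t)\in R^{K+2}\times R$,

$$f(y,t)=\tilde P(y)+\mu t^2,\qquad\tilde P(y)=\min_{y'}\{P(y')+\mu\|y'-y\|^2\}.$$

The Moreau envelope $\tilde P$ is convex and differentiable. Its gradient is $2\mu(y-y')$, where $y'$ is the minimizer, and this gradient has Lipschitz constant $2\mu$ [8]. In particular, if $a$ is a subgradient of $P$ at $y'$, then at the point $y'+a/(2\mu)$ the envelope has gradient $a$ and value $P(y')+\|a\|^2/(4\mu)$.

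For $k_i\le k<k_{i+1}$ put $i(k)=i$ and $\hat y^k=y^i+(k-k_i)s^i$. For $k=k_K$ put $i(k)=K$ and $\hat y^k=y^K$. With $i=i(k)$, define

$$x^k=\Big(\hat y^k+\frac{a^i}{2\mu},\ (-1)^k\frac{\zeta\sqrt{G_i}}{2\mu}\Big).$$

By Lemma 4.2, $a^i$ is a subgradient of $P$ at $\hat y^k$. Therefore

$$f(x^k)=P(\hat y^k)+\frac{(1+\zeta^2)G_i}{4\mu},\qquad f'(x^k)=\big(a^i,\ (-1)^k\zeta\sqrt{G_i}\big). \tag{4.9}$$

We show that each step $p=x^{k+1}-x^k$ with $k<N$ satisfies the stepsize test and condition (3.6), both strictly. Write $i=i(k)$, $\ \varepsilon=\varepsilon_{k_i}$, and

$$g=f'(x^k),\qquad b=-g^Tp,\qquad d=f(x^k)-f(x^{k+1}).$$

Put also

$$w=a^i-a^{i(k+1)},\qquad\chi=1-\frac{G_{i(k+1)}}{G_i},\qquad\varphi=\frac{1+\sqrt{1-\chi}}2.$$

By (4.8) we have $0\le\chi\le\omega T\varepsilon$, and clearly $1-\chi/2\le\varphi\le1$. Lemma 4.2(a) gives $\|w\|^2=(a^i)^Tw=\chi G_i$ and $w^Ty^i\ge0$. Moreover,

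$$\mu p=\big(\mu s^i-\tfrac12w,\ -(-1)^k\zeta\varphi\sqrt{G_i}\big).$$

From Lemma 4.2 and (4.9) we now obtain

$$\frac{\mu b}{G_i}=\frac1{\bar\nu_i}+\frac\chi2+\zeta^2\varphi,\qquad\frac{\mu d}{G_i}\ge\frac1{\bar\nu_i},\qquad\frac{\|g+\mu p\|^2}{G_i}\le2\Big(1-\frac1{\bar\nu_i}\Big)+\frac{(1+\zeta^2)\chi}4.$$

Substituting $1/\bar\nu_i=1/\nu+T\varepsilon$ and using (4.5), we find

$$\frac{\mu(d-\omega b)}{G_i}\ge(1-\omega)T\varepsilon-\frac{\omega\chi}2>0 \tag{4.10}$$

and

$$\frac{2\mu(\sigma-1)b-\|g+\mu p\|^2}{G_i}\ge2\sigma T\varepsilon-\Big((\sigma-1)\zeta^2+\frac{1+\zeta^2}4\Big)\chi>0. \tag{4.11}$$

For the last inequality, note that $(\sigma-1)\zeta^2<1$ and $1+\zeta^2\le1/\omega$, so the coefficient of $\chi$ is at most $1/\omega$.

Finally, let $f_1$ be the convolution of $f$ with a smooth even probability density of small support. Then $f_1$ is $C^\infty$, convex and even, so it is minimized at $0$. Also $\|f_1''\|\le2\mu$. As the support shrinks, the values and gradients of $f_1$ at the fixed points $0,x^0,\ldots,x^N$ tend to those of $f$. We choose the support so small that the left sides of (4.10) and (4.11) remain positive for $f_1$ and all $k<N$, and so that, by (4.9),

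$$f_1(x^N)-f_1(0)\ge\tfrac12F_K,\qquad\|f_1'(x^k)\|^2\ge\tfrac12G_K\quad(k<N),\qquad E(0)\le C.$$

By (4.11) and Lemma 3.2 there are matrices $B_k$ with eigenvalues in $[\eta,\rho]$ and $B_k(x^{k+1}-x^k)=-f_1'(x^k)$. With these matrices $p^k=x^{k+1}-x^k$, and by (4.10) the unit step is accepted. The method thus generates $x^0,\ldots,x^N$.

Since $\|p^k\|\ge\|f_1'(x^k)\|/\rho$, both lower bounds follow from (4.7). The dimension is $K+3$, which is at most $C\ln^2(N+2)$ by Lemma 4.1. ■

We combine the upper and lower bounds as follows. Fix $M\ge0$, $\omega$ and the bounds in (2.4). Let $\mathcal E_N$ be the supremum of

$$\frac{\gamma(x^N)-\gamma(x^*)}{\gamma(x^0)-\gamma(x^*)+\|x^0-x^*\|^2}$$

over all $n$ and $m$, all problems (1.1) with convex $f_i$, all solutions $x^*$, all $x^0\ne x^*$ and all matrices satisfying (2.4).

**Corollary 4.5:**

(a) $\mathcal E_N\to0$ if and only if (2.7) holds. If $\eta_k$ is constant, this remains true when only $\gamma$ is required to be convex.

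(b) If $M=0$, then $c\exp(-\Lambda_N)\le\mathcal E_N\le C\exp(-\Lambda_N)$ for $N\ge1$.

(c) If the bounds are constant and $M\ge2\sqrt{\eta\rho}$, then $cN^{-1/\nu}\le\mathcal E_N\le CN^{-1/\nu}$ for $N\ge1$, with $\nu$ given by (1.3).

**Proof:** The upper bounds, and the sufficiency in (a), follow from Theorem 3.5, Corollary 3.6 and Theorem 3.7. The lower bounds in (b) and (c) are Theorems 4.3 and 4.4. If (2.7) fails, then $\sum_k1/((k+1)\sigma_k)$ converges. Affine problems are admissible for every $M$, so Theorem 4.3 shows that $\mathcal E_N$ is bounded away from zero. ■

## 5. Conclusions

For convex $f_i$ with bounded Hessians, Han's method needs neither bounded level sets nor uniform bounds on its matrices: condition (2.7) is enough. A freely varying metric does, however, change the exponent of the worst-case rate. For example, when $\rho/\eta=4$ the worst-case error has order $N^{-4/5}$ for affine functions. For smooth functions with $M\ge2\sqrt{\eta\rho}$ and $\omega=0.1$ it has order $N^{-2/7}$.

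Some questions are not settled here. For constant bounds and $0<M<2\sqrt{\eta\rho}$, our results only place the worst-case error between the orders $N^{-1/\sigma_0}$ and $N^{-1/\nu_0}$. The exponent in Theorem 3.7 is not claimed to be sharp. Since the dimension of our examples grows with $N$, they show that (2.7) is necessary for convergence uniformly over problems, and they do not show that it is necessary for convergence on each single problem.
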